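# A short proof of surrogate duality for quasiconvex vector minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Surrogate duality replaces the constraints of an optimization problem by a single inequality. Martínez-Legaz and Tammer (2026) established such a duality for the weakly minimal values of a $D$-quasiconvex, $D$-upper semicontinuous function on a closed convex cone, assuming that the ordering cone $D$ has nonempty interior and that an ideal point exists. We give a short proof of their weak and strong duality theorems, for the same dual problem. The multiplier is obtained by separating one open convex set from the feasible cone, and the scalarizing direction is given explicitly. No scalar duality theorem or scalarization theorem is used. The reference point of the dual problem only has to lie strictly below the weakly minimal value under consideration. If it lies strictly below the whole closed upper image, the argument also determines all weakly maximal elements of the dual problem.

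**Keywords** Vector optimization · Quasiconvexity · Surrogate duality · Separation

**Mathematics Subject Classification** Primary 90C29 · Secondary 90C26 · 90C46

## 1 Introduction

A duality theorem certifies optimality by means of a problem that is easier to inspect than the original one. In quasiconvex minimization, the natural certificate is a halfspace that contains the feasible set but no better point. Three lines of earlier work on such certificates are relevant here.

- Scalar surrogate duality was developed by Luenberger (1968) and Greenberg and Pierskalla (1970). Obtaining the multiplier from a strict sublevel set by separation is a classical idea of this theory. Martínez-Legaz and Sosa (2022) treated minimization over a closed convex cone in the framework of generalized conjugation.
- Duality for quasiconcave vector programs was studied by Chien (1984), and surrogate duality for vector problems by Martínez-Legaz and Singer (1987). The convexity of the strict sublevel sets of a cone-quasiconvex function is recorded in Chien (1984, Sect. 3); see also Luc (1989).
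- Martínez-Legaz and Tammer (2026) constructed a dual problem for quasiconvex vector minimization over a cone, using the nonlinear scalarization of Pascoletti and Serafini (1984) and Gerth and Weidner (1990). Their main result is a strong duality theorem (Theorem 18). It is accompanied by a reduction to one linear constraint (Theorem 16) and by weak duality (Theorem 17).

The aim of this paper is to simplify the proof of these three theorems. The only earlier proof of the strong duality theorem known to us is the original one, which passes through a scalar optimization problem. A weakly efficient point is turned into a scalar minimizer by Tammer and Weidner (2020, Theorem 6.2.37). The scalarized objective is shown to be quasiconvex by Günther et al. (2024, Proposition 4.2), and upper semicontinuous with the help of Göpfert et al. (2023, Theorem 2.4.1). The multiplier is then supplied by Martínez-Legaz and Sosa (2022, Theorems 9 and 10).

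We find the multiplier before scalarizing, and so need none of these results. The points that strictly improve on a weakly minimal value $y$ form an open convex set disjoint from the feasible cone, and a separating functional is the multiplier. With the direction $k=y-a$, where $a$ is the reference point, dual feasibility of $y$ is then a restatement of the separation. This choice of direction is familiar from Chebyshev-type scalarization; see Jahn (1987). Thus the ingredients are classical, and our contribution is the observation that they suffice. The only theorem we quote is the textbook separation theorem for two convex sets.

Sections 2 and 3 contain the definitions and the elementary facts that we need. The three duality theorems are proved in Sect. 4. Section 5, which is not needed for their proof, recovers the duality statements for the scalarized problems and gives a converse duality theorem under a stronger condition on $a$. Section 6 concludes the paper.

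## 2 Preliminaries

Throughout, $X$ and $Y$ are real topological vector spaces, not necessarily locally convex, and $X^*$ is the topological dual of $X$. Cones contain the origin. We fix a convex cone $D\subsetneq Y$ with nonempty interior. Then $\operatorname{int}D$ is stable under multiplication by positive scalars, $D+\operatorname{int}D\subseteq\operatorname{int}D$, and $0\notin\operatorname{int}D$.

We write $z\le_D y$ if $y-z\in D$, and $z<_D y$ if $y-z\in\operatorname{int}D$. The sets of weakly minimal and weakly maximal elements of $S\subseteq Y$ are

$$
\operatorname{WMIN}(S,D):=\{y\in S\mid \nexists z\in S:\ z<_D y\},\qquad
\operatorname{WMAX}(S,D):=\{y\in S\mid \nexists z\in S:\ y<_D z\}.
$$

For every $y\in Y$ and $k\in\operatorname{int}D$,

$$
y-\operatorname{int}D=\bigcup_{\varepsilon>0}\,(y-\varepsilon k-D), \tag{1}
$$

and the sets on the right grow as $\varepsilon$ decreases. Indeed, $\varepsilon k+D\subseteq\operatorname{int}D$, while each $d\in\operatorname{int}D$ satisfies $d-\varepsilon k\in D$ for small $\varepsilon>0$.

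We use the separation theorem in the following form; see, e.g., Rudin (1991, Theorem 3.4(a)).

**Theorem 1** *Let $A,B\subseteq X$ be nonempty disjoint convex sets, with $A$ open. Then there are $x^*\in X^*$ and $\gamma\in\mathbb R$ such that $\langle u,x^*\rangle<\gamma\le\langle x,x^*\rangle$ for all $u\in A$ and $x\in B$.*

## 3 Nonlinear scalarization

Fix a reference point $a\in Y$. The dual problem is stated in terms of the functionals

$$
\varphi_k(y):=\inf\{t\in\mathbb R\mid y\le_D a+tk\},\qquad k\in\operatorname{int}D,
$$

which Martínez-Legaz and Tammer denote by $\varphi_{a-D,k}$. We verify the three well-known properties that will be used.

First, $\varphi_k$ is finite. For large $|t|$ we have $k+(a-y)/t\in\operatorname{int}D$. For such $t$, the vector $a+tk-y$ lies in $D$ if $t>0$. If $t<0$, it lies in $-\operatorname{int}D$, which is disjoint from $D$.

Second, $\varphi_k(y)<t$ means that $y\le_D a+(t-\varepsilon)k$ for some $\varepsilon>0$. By (1),

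$$
\varphi_k(y)<t\iff y<_D a+tk. \tag{2}
$$

Third, if $z<_D y$, then (1) gives $z\le_D y-\varepsilon k$ for some $\varepsilon>0$, and so $\varphi_k(z)\le\varphi_k(y)-\varepsilon$. Hence

$$
z<_D y\ \Longrightarrow\ \varphi_k(z)<\varphi_k(y). \tag{3}
$$

## 4 Duality assertions for quasiconvex vector minimization

### 4.1 The primal and the dual problem

Let $K\subseteq X$ be a convex cone and let $f:X\to Y$. The primal problem is

$$
f(x)\to\min\ \text{w.r.t. } D,\qquad x\in K. \tag{VP}
$$

**Definition 2** The function $f$ is *$D$-quasiconvex* if all the sets $f^{-1}(y-D)$, $y\in Y$, are convex. It is *$D$-upper semicontinuous* (*$D$-uppsc*) if all the sets $f^{-1}(y-\operatorname{int}D)$, $y\in Y$, are open.

For $x^*\in X^*$, put $H(x^*):=\{x\in X\mid\langle x,x^*\rangle\ge0\}$. The dual cone of $K$ is $K^+=\{x^*\in X^*\mid K\subseteq H(x^*)\}$. The dual problem of Martínez-Legaz and Tammer is

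$$
y\to\max\ \text{w.r.t. } D,\qquad y\in\Psi^1, \tag{VD}
$$

where

$$
\Psi^1:=\Big\{y\in Y\ \Big|\ \exists x^*\in K^+,\ \exists k\in\operatorname{int}D:\ \inf_{x\in H(x^*)}\varphi_k(f(x))\ge\varphi_k(y)\Big\}.
$$

These authors also assume that $K$ is closed, that $D$ is closed and pointed, and that $a$ is an *ideal point*, that is, $f(K)\subseteq a+\operatorname{int}D$. We do not impose these conditions. Their Theorems 16, 17 and 18 are special cases of Theorems 4, 5 and 6(b) below, respectively.

### 4.2 Duality assertions for weakly minimal elements

**Proposition 3** *Let $f$ be $D$-quasiconvex and $D$-uppsc, and let $y\in Y$. If no $x\in K$ satisfies $f(x)<_D y$, then there is $x^*\in K^+$ such that no $x\in H(x^*)$ satisfies $f(x)<_D y$.*

**Proof** The set $U:=f^{-1}(y-\operatorname{int}D)$ is open and disjoint from $K$. It is convex because, by (1) with any $k\in\operatorname{int}D$, it is the union of the nested convex sets $f^{-1}(y-\varepsilon k-D)$, $\varepsilon>0$.

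If $U=\emptyset$, take $x^*=0$. Otherwise, Theorem 1 gives $x^*$ and $\gamma$ with

$$
\langle u,x^*\rangle<\gamma\le\langle x,x^*\rangle\qquad(u\in U,\ x\in K).
$$

A linear functional that is bounded below on a cone is nonnegative on it, so $x^*\in K^+$. Taking $x=0$ gives $\gamma\le0$, so $U\cap H(x^*)=\emptyset$. $\square$

**Theorem 4** *Let $f$ be $D$-quasiconvex and $D$-uppsc, and let $x_0\in K$. Then $f(x_0)\in\operatorname{WMIN}(f(K),D)$ if and only if $f(x_0)\in\operatorname{WMIN}(f(H(x^*)),D)$ for some $x^*\in K^+$.*

**Proof** Necessity is Proposition 3 with $y=f(x_0)$. Sufficiency follows from $x_0\in K\subseteq H(x^*)$. $\square$

**Theorem 5** (Weak duality) *For every $f:X\to Y$, one has $f(K)\cap(\Psi^1-\operatorname{int}D)=\emptyset$.*

**Proof** Let $y\in\Psi^1$, with associated $x^*$ and $k$, and let $x\in K$. Since $x\in H(x^*)$, we have $\varphi_k(f(x))\ge\varphi_k(y)$. By (3), this excludes $f(x)<_D y$. $\square$

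**Theorem 6** (Strong duality) *Let $f$ be $D$-quasiconvex and $D$-uppsc.*

(a) *If $a<_D y$ and no $x\in K$ satisfies $f(x)<_D y$, then $y\in\Psi^1$.*

(b) *If $f(x_0)\in\operatorname{WMIN}(f(K),D)$ and $a<_D f(x_0)$, then $f(x_0)\in\operatorname{WMAX}(\Psi^1,D)$. In particular, if $a$ is an ideal point, then*

$$
\operatorname{WMIN}(f(K),D)\subseteq\operatorname{WMAX}(\Psi^1,D).
$$

**Proof** (a) Take $x^*$ from Proposition 3 and put $k:=y-a\in\operatorname{int}D$. Since $y=a+k$, we have $\varphi_k(y)\le1$. No $x\in H(x^*)$ satisfies $f(x)<_D a+k$, so (2) gives

$$
\varphi_k(f(x))\ge1\ge\varphi_k(y)\qquad\text{for all }x\in H(x^*).
$$

Thus $y\in\Psi^1$.

(b) By (a), $f(x_0)\in\Psi^1$. Since $f(x_0)\in f(K)$, Theorem 5 shows that no $z\in\Psi^1$ satisfies $f(x_0)<_D z$. $\square$

This completes the proof of the three theorems.

**Remark 7** Every $y\in Y$ satisfies $a<_D y$ for some $a$. Suppose that $a$ is treated as a further dual variable, so that $\Psi^1$ is replaced by its union over all $a\in Y$. For $D$-quasiconvex and $D$-uppsc $f$, Theorems 5 and 6(a) show that this union equals $Y\setminus(f(K)+\operatorname{int}D)$. For this enlarged dual problem, weak and strong duality therefore hold even if no ideal point exists.

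**Remark 8** Any proof of strong duality, even under the original assumptions, also proves the separation theorem. Given $A$ and $B$ as in Theorem 1, let $f$ equal $0$ on the open convex set $A-B$ and $1$ elsewhere. Take $Y=\mathbb R$, $D=\mathbb R_+$, $a=-1$ and $K=\operatorname{cl}\{0\}$. Then $f$ is $D$-quasiconvex and $D$-uppsc, and $f(K)=\{1\}$. The conclusion $1\in\Psi^1$ provides an $x^*$ with $f=1$ on $H(x^*)$. This says that $\langle u,x^*\rangle<\langle x,x^*\rangle$ for all $u\in A$ and $x\in B$.

## 5 Further duality statements

### 5.1 The scalarized problems

Theorems 14 and 15 of Martínez-Legaz and Tammer (2026), which are steps in the original proof, also follow from Proposition 3.

**Corollary 9** *Let $f$ be $D$-quasiconvex and $D$-uppsc. For all $a\in Y$ and $k\in\operatorname{int}D$,*

$$
\inf_{x\in K}\varphi_k(f(x))=\max_{x^*\in K^+}\ \inf_{x\in H(x^*)}\varphi_k(f(x)).
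$$

*If $x_0\in K$ attains the infimum on the left, then $x^*\in K^+$ attains the maximum if and only if $x_0$ minimizes $\varphi_k\circ f$ over $H(x^*)$.*

**Proof** Let $\alpha<+\infty$ be the left-hand side. Each infimum on the right is at most $\alpha$, because $K\subseteq H(x^*)$. This settles the case $\alpha=-\infty$. If $\alpha$ is finite, then by (2) Proposition 3 applies to $y=a+\alpha k$. Using (2) again, we obtain $x^*\in K^+$ with $\varphi_k\circ f\ge\alpha$ on $H(x^*)$. The last assertion follows from $x_0\in H(x^*)$ and $\varphi_k(f(x_0))=\alpha$. $\square$

### 5.2 Converse duality

Martínez-Legaz and Tammer (2026, Sect. 7) ask for a converse duality statement. Theorem 6(a) yields one in terms of the closed upper image

$$
M:=\operatorname{cl}(f(K)+D).
$$

We assume that $M\subseteq a+\operatorname{int}D$. If an ideal point $a'$ exists, this holds for every $a<_D a'$, since $\operatorname{cl}D+\operatorname{int}D\subseteq\operatorname{int}D$. The use of the upper image and of its closedness follows the pattern of converse duality in the convex case; compare Jahn (1983).

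**Theorem 10** (Converse duality) *Let $f$ be $D$-quasiconvex and $D$-uppsc, and suppose that $M\subseteq a+\operatorname{int}D$. Then*

$$
\operatorname{WMAX}(\Psi^1,D)=\operatorname{WMIN}(M,D). \tag{4}
$$

*If, in addition, $f(K)+D$ is closed, then for each $y\in\operatorname{WMAX}(\Psi^1,D)$ there is $x_0\in K$ with $f(x_0)\le_D y$ and $f(x_0)\in\operatorname{WMIN}(f(K),D)$.*

**Proof** By Theorem 5, the open set $\Psi^1-\operatorname{int}D$ is disjoint from $f(K)$, and hence from $f(K)+D$. Therefore

$$
M\cap(\Psi^1-\operatorname{int}D)=\emptyset. \tag{5}
$$

If $y\in\operatorname{WMIN}(M,D)$, then $y\in\Psi^1$ by Theorem 6(a), and $y$ is weakly maximal by (5).

Conversely, let $y\in\operatorname{WMAX}(\Psi^1,D)$ and fix $e\in\operatorname{int}D$. The set $T:=\{t>0\mid a<_D y+te\}$ contains all large $t$. Put $\tau:=\inf T$. For $t\in T$, weak maximality gives $y+te\notin\Psi^1$, so $y+te\in f(K)+\operatorname{int}D$ by Theorem 6(a). Passing to the limit, we get

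$$
y+\tau e\in M\subseteq a+\operatorname{int}D.
$$

The last set is open, so $\tau>0$ would contradict the definition of $\tau$. Hence $\tau=0$ and $y\in M$. By (5), $y\in\operatorname{WMIN}(M,D)$.

Finally, if $f(K)+D$ is closed, then $y\in M$ gives $x_0\in K$ with $f(x_0)\le_D y$. Any $x\in K$ with $f(x)<_D f(x_0)$ would satisfy $f(x)<_D y$, contrary to Theorem 5. $\square$

Neither the condition on $a$ nor the closedness condition can simply be omitted.

**Example 11** Let $X=Y=K=\mathbb R^2$, $D=\mathbb R^2_+$ and $f(x)=(\exp x_1,\exp x_2)$. Then $f(K)=\operatorname{int}\mathbb R^2_+$ has no weakly minimal element, $M=\mathbb R^2_+$, and $K^+=\{0\}$.

For the ideal point $a=0$, we have $\inf_X\varphi_k\circ f=0$ for every $k\in\operatorname{int}D$, so $\Psi^1=-\mathbb R^2_+$. The point $(0,-1)$ is weakly maximal but does not belong to $M$, and (4) fails.

For $a=(-1,-1)$, equality (4) holds. The origin is then weakly maximal for (VD), although (VP) has no weakly efficient solution.

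## 6 Conclusion

The duality theorems of Martínez-Legaz and Tammer follow from one separation in the decision space (Proposition 3) and the choice $k=y-a$. The multiplier depends on neither $a$ nor $k$. For this reason, the reduction to one linear constraint needs no ideal point, and strong duality at $x_0$ needs only $a<_D f(x_0)$ in its place.

The argument relies on the openness of the set of strictly better points. It therefore concerns weak minimality, and does not address the question of duality for properly minimal elements raised by those authors.
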